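\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\enc}{\mathrm{enc}}
\newcommand{\dec}{\mathrm{dec}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Time--Space Trade-off for Low-Memory Prefix Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, how much time a prefix coder with little memory needs when it may reread its input. Suppose an encoder has random access to a string $s$ of length $n$ over an alphabet of size $\sigma$ and cannot read its own output. It uses $S\ge\log n$ bits of memory and $T\ge n$ steps, and writes at most $\lambda nH(s)+O(n)$ bits for a constant $\lambda\ge1$. We prove that $TS=\Omega(n\sigma^{1/\lambda}/\log^7\sigma)$ \emph{whichever adaptive prefix code it computes}, provided $n\ge\sigma^{1/\lambda}\log\sigma$. The bound also holds for randomized encoders, and for static codes when $n$ is large enough compared with the header. Divided by $(D+1)^2$, it holds for codes with decoding delay $D$. A deterministic encoder with lookahead matches it within a $\log^{O(1)}n$ factor for all $S$ from $\Theta(\log n)$ to $\sigma^{1/\lambda}$.
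\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we ask how much a prefix coder with little memory gains from reading its input again. The question comes up whenever a file sits in storage that is cheap to read, while the working memory is too small for a table of the alphabet. A sliding-window coder, for example, spends nearly all of its memory on copying and indexing characters that are still present in the file.

Throughout, $s$ is a string of length $n\ge2$ over the alphabet $[\sigma]=\{1,\dots,\sigma\}$, with $\sigma\ge2$, and logarithms are binary. The empirical entropy of $s$ is $H(s)=\sum_a\frac{f_a}{n}\log\frac{n}{f_a}$, where $f_a$ counts the occurrences of $a$. Static Huffman coding~\cite{Huf52} and the adaptive algorithms of Knuth~\cite{Knu85}, Vitter~\cite{Vit87} and Gagie and Nekrich~\cite{GN09} encode long strings in $nH(s)+O(n)$ bits. All of them keep a record for each distinct character.

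Gagie and Manzini~\cite{GM07} showed what a smaller memory costs in one pass. For constants $\lambda\ge1$ and $\epsilon>0$, a deterministic one-pass encoder with $O(\sigma^{1/\lambda-\epsilon})$ bits of memory cannot guarantee a length of $\lambda nH(s)+o(n\log\sigma)$ plus a term independent of $n$. They nearly matched this bound with a block code. Gagie, Karpinski and Nekrich~\cite{GKN09} nearly matched it with an adaptive prefix code, so that each character can be decoded as soon as its codeword arrives. Their randomized implementation uses $O(\sigma^{1/\lambda}\log^2\sigma)$ bits of memory and $O(n\log\log\sigma)$ expected time, and writes $\lambda nH(s)+O(n+\sigma^{1/\lambda}\log^2\sigma)$ bits. Gagie~\cite{Gag07} proved related lower bounds for several sequential passes. These lower bounds rely on the fact that little information crosses any point of the input. That fails for an encoder that can look back at will.

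Time--space lower bounds with random access are known for particular functions, among them sorting~\cite{BC82}, listing the unique elements of a sequence~\cite{Bea91}, and frequency moments over sliding windows~\cite{BCM13}. In compression the designer chooses the code, and so chooses the function to be computed. We know of no earlier time--space lower bound with random access that holds for every choice of prefix code.

We prove such a bound and show that it is nearly tight. For encodings of at most $\lambda nH(s)+rn$ bits, the relevant quantity is
\[
\kappa=(\sigma/2^r)^{1/\lambda},
\]
which is $\Theta(\sigma^{1/\lambda})$ when $r$ is constant. Consider an encoder with read-only input, write-only output, $S\ge\log n$ bits of memory and $T\ge n$ steps. Suppose its code has decoding delay $D$ and is selected by a $g$-bit header; an adaptive prefix code has $D=g=0$. Theorem~\ref{thm:lower} states that, if $n\ge\kappa\log\sigma+g\kappa^2$, then
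\[
TS=\Omega\!\left(\frac{n\kappa}{(D+1)^2\log^7\sigma}\right),
\]
even if the encoder is randomized and succeeds only half of the time. For $7\lambda\le r\le\log\sigma$ and $n\ge128\kappa$, Theorem~\ref{thm:upper} gives an adaptive prefix code that is computed, with lookahead, in time $n+n\kappa/S$ up to logarithmic factors. Thus memory can be exchanged for time, but only in proportion. In particular, the time--space product of the algorithm in~\cite{GKN09} is optimal up to polylogarithmic factors even among prefix coders with random access. Corollary~\ref{cor:order} gives a similar lower bound for the $k$th-order entropy of binary strings.

Our proof follows the method of Borodin and Cook~\cite{BC82}: we cut the computation into short stages and show that no stage is likely to write much correct output. The hard strings consist mostly of characters from a random dictionary, with occasional blocks of fresh random characters. As in Beame's proof~\cite{Bea91}, a short stage cannot tell which characters occur elsewhere.

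Two difficulties remain. First, the encoder writes bits and need not know where its codewords end, and the code may depend arbitrarily on characters the stage has not read. We therefore run the stage on two strings that it cannot distinguish but whose fresh blocks differ, much as in the forking lemma of cryptography~\cite{BN06}. The same bits must then be parsed in two ways, and whenever one parse runs ahead of the other, we can predict a random character. Second, a static code may depend on the very characters being encoded. We remove this dependence with an argument in the spirit of Yao's bound for algorithms with advice~\cite{Yao90}.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:upper} gives the algorithm. We construct the hard strings in Section~\ref{sec:hard} and prove the lower bound in Section~\ref{sec:analysis}. Section~\ref{sec:relax} shows that, for randomized encoders and long strings, the bound fails if the output can be reread or the delay is unrestricted.

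\section{Preliminaries}\label{sec:prelim}

A map on strings is \emph{monotone} if it preserves the relation of being a prefix. A \emph{code} is a pair of monotone maps $\enc:[\sigma]^*\to\{0,1\}^*$ and $\dec:\{0,1\}^*\to[\sigma]^*$. We place no limit on the resources of the decoder. The code \emph{has delay $D$ on $s$} if $\dec(\enc(s[1..i]))$ begins with $s[1..i-D]$ whenever $D<i\le|s|$ (cf.~\cite{SMFZ14}).

An adaptive prefix code takes the codeword for $s[i]$ from a prefix code determined by $s[1..i-1]$, so it has delay $0$ on every string. An adaptive arithmetic coder that is flushed after every $D$ characters has delay $D$. A static method with a $g$-bit header is a family of at most $2^g$ codes, each of which maps the empty string to its header.

For the lower bound, a deterministic \emph{encoder} with time $T$ and space $S$ is a branching program. This is a directed graph with at most $2^S$ nodes, one of which is the start. Each non-terminal node is labelled with a position $i$ and has $\sigma$ outgoing edges, each labelled with a possibly empty bit string. One step reads $s[i]$, follows the corresponding edge and appends its label to the output. Every input leads to a terminal node within $T$ steps. Thus only reads are charged, and the output cannot be read back. We always assume $S\ge\log n$ and $T\ge n$.

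Given a family of codes, the encoder \emph{encodes $s$ with delay $D$} if its output is $\enc(s)$ for some code in the family that has delay $D$ on $s$. A randomized encoder is a distribution on pairs consisting of a deterministic encoder and a family. Its random bits are therefore free and shared with the decoder.

Our algorithms run on a RAM with words of $O(\log(n\sigma))$ bits. They use the following results of Gilbert and Moore~\cite{GM59} and Fenwick~\cite{Fen94}.

\begin{lemma}\label{lem:gm}
Let $p$ be a positive distribution on $[\sigma]$. Assigning to each $a$ the first $\lceil\log(1/p(a))\rceil+1$ bits of the binary fraction $\sum_{c<a}p(c)+p(a)/2$ gives a prefix code.
\end{lemma}

\begin{lemma}\label{lem:fenwick}
A sequence of $b$ counters can be stored in $O(b)$ words so that changing a counter or computing a prefix sum takes $O(\log(b+1))$ time.
\end{lemma}

The next lemma follows from a union bound over sets of $h$ events.

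\begin{lemma}\label{lem:tail}
Suppose each of $t$ events has probability at most $p$ conditioned on any outcomes of the earlier ones. Then the probability that at least $h$ of them occur is at most $\binom th p^h\le(etp/h)^h$.
\end{lemma}

We also use the inequalities of Chernoff, Hoeffding and Pinsker, and two standard facts about entropy. For every distribution $p$ we have $nH(s)\le\sum_i\log(1/p(s[i]))$, and $|s|H(s)$ is superadditive under concatenation.

\section{Adaptive coding with rereading}\label{sec:upper}

We use a sliding window, as in~\cite{GKN09}, but choose a code whose codewords can be computed from two counts. Let $\lambda\ge1$, $7\lambda\le r\le\log\sigma$ and $\ell=\lceil128\kappa\rceil$, and assume $n\ge\ell$. Let $f_i(a)$ be the number of occurrences of $a$ in the window $s[i-\ell..i-1]$, where positions before the first are taken to hold the character $1$. We encode $s[i]$ by applying Lemma~\ref{lem:gm} to
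\[
p_i(a)=\frac{f_i(a)}{2\ell}+\frac1{2\sigma}.
\]
The codeword has at most $3+\min\{\log\sigma,\log(\ell/f_i(s[i]))\}$ bits. It is determined by $s[i]$ and by how many characters in the window are smaller than $s[i]$ and how many are equal to it. A decoder that stores the window knows $p_i$.

To bound the length, cut $s$ into chunks of length $\ell$, the last possibly shorter. Suppose a character occurs $f\ge1$ times in a chunk. Its $(j+1)$st occurrence there has at least $j$ copies in its window. Apart from 3 bits each, its occurrences therefore cost at most
\[
\log\sigma+\sum_{j=1}^{f-1}\log\frac\ell j
=\log\frac{\sigma f}\ell+\log\frac{\ell^f}{f!}
\le\log\frac{\sigma f}\ell+f\log\frac{e\ell}f
\]
bits. Put $\rho=r-7\lambda\ge0$. The choice of $\ell$ gives $\log\sigma\le\lambda\log\ell+\rho$, so
\[
\log\frac{\sigma f}\ell
\le\rho+(\lambda-1)\log\frac\ell f+\lambda\log f
\le f\Bigl(\rho+(\lambda-1)\log\frac\ell f+\lambda\Bigr).
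\]
The occurrences thus cost at most $f(\lambda\log(\ell/f)+\rho+\lambda+5)$ bits in all. For a full chunk $s'$, the terms $f\log(\ell/f)$ add up to $|s'|H(s')$. For a shorter chunk they exceed this by $|s'|\log(\ell/|s'|)\le\ell\le n$. By superadditivity, the encoding has at most $\lambda nH(s)+(\rho+2\lambda+5)n\le\lambda nH(s)+rn$ bits.

The encoder does not store the window. It indexes a batch of upcoming characters and scans the earlier text against that index, an idea also used for small-space Lempel--Ziv parsing~\cite{KKP13}. Let $w=\log(n\sigma)$ and $b=\min\{\ell,\lfloor S/(c_0w)\rfloor\}$, where $c_0$ is a sufficiently large constant. Each batch of $b$ characters is processed as follows.
\begin{itemize}
\item We sort the batch. Its distinct characters and the gaps around them partition the alphabet into at most $2b+1$ intervals.
\item We reread the window of the first position in the batch and count its characters by interval, using Lemma~\ref{lem:fenwick}.
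\item For each position $i$ of the batch in turn, we obtain the two counts for $s[i]$ and write its codeword. We then increment the counter for $s[i]$ and decrement the counter for $s[i-\ell]$.
\end{itemize}
A batch takes $O(b)$ words and $O(\ell\log\sigma)$ time, and there are $O(n/b)$ batches. This proves the following theorem.

\begin{theorem}\label{thm:upper}
Let $\lambda\ge1$, $7\lambda\le r\le\log\sigma$, $\kappa=(\sigma/2^r)^{1/\lambda}$, $n\ge128\kappa$ and $w=\log(n\sigma)$. There is an adaptive prefix code that encodes every $s\in[\sigma]^n$ in at most $\lambda nH(s)+rn$ bits. For every $S\ge c_0w$, it can be computed deterministically with $S$ bits of memory in $O(n(1+\kappa w/S)\log\sigma)$ time. The encoder has read-only input and write-only output, and looks at most $S/w$ characters ahead.
\end{theorem}

\section{Hard strings}\label{sec:hard}

Fix a delay $D$, a space bound $S$ and an integer $K$. Put
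\begin{gather*}
L=\log\sigma,\qquad G=\lceil L\rceil,\qquad B=(3D+4)G,\qquad h=\lceil20S\rceil,\\
m=16hG,\qquad N=mGB,\qquad q=\lfloor K/(64G^2B)\rfloor.
\end{gather*}
In this section we assume that $\sigma$ exceeds a suitable absolute constant and that $N\le K\le n/L$. Then $1\le q\le K/2$ and $qN/K\le h/4$.

Divide the positions into $M=\lfloor n/N\rfloor$ \emph{segments} of length $N$, followed by a tail. Divide each segment into $m$ \emph{groups}, and each group into $G$ \emph{blocks} of length $B$. In the block occupying positions $p+1,\dots,p+B$, the positions $p+1$ and $p+B-D$ are \emph{markers} and the others are \emph{ordinary}.

The random string $s$ is built from a \emph{dictionary} $A[1..K]$ of independent uniform characters. For each segment we make the following choices, independently and uniformly:
\begin{itemize}
\item an injection $\pi$ from its ordinary positions to $[K]$;
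\item a vector $F\in[G]^m$, which selects one \emph{fresh} block in each group;
\item a character for each position that is a marker or lies in a fresh block.
\end{itemize}
Every other position $i$ of the segment holds a copy of $A[\pi(i)]$, and the tail holds copies of $A[1]$. We write $X_j$ for the choices made for segment $j$, so $A,X_1,\dots,X_M$ are independent.

At most $(1/G+2/B)n\le2n/L$ characters are not copies. Comparing $s$ with the equal mixture of a uniform dictionary entry and a uniform character, we see that always
\begin{equation}\label{eq:entropy}
H(s)\le\log K+3.
\end{equation}

Given a code, let $\beta_i=|\enc(s[1..i])|$. The block $p+1,\dots,p+B$ is \emph{cheap} if $\beta_{p+B}-\beta_p\le B(L-1)$. A segment is \emph{cheap} if it contains at least $m/2$ cheap blocks.

Fix a deterministic encoder with space $S$. A \emph{stage} is a pair $(v,o)$, where $v$ is a node and $o$ is an integer with $0\le o\le nL$. Its output $Y$ on $s$ is what the encoder writes when it is started at $v$ and run for $q$ steps, or until it halts. This is defined whether or not the real computation visits $v$. The stage \emph{covers} the segment with positions $i_0+1,\dots,i_1$ under a code if
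\begin{enumerate}
\item the code has delay $D$ on $s[1..i_1]$;
\item the segment is cheap;
\item $o\le\beta_{i_0}$, and $\enc(s[1..i_1])$ with its first $o$ bits removed is a prefix of $Y$.
\end{enumerate}

\begin{lemma}\label{lem:stage}
Fix a stage and a segment $j$, and let the code be any function of $A$ and $(X_i)_{i\ne j}$. The stage covers segment $j$ with probability at most $3e^{-h/4}$.
\end{lemma}

\begin{proof}
We generate the same distribution in a different order. Choose $\pi$ and $F$ for segment $j$, and all the other $X_i$, as before. Choose the contents $x$ of segment $j$ uniformly from $[\sigma]^N$, and choose $A_0$ uniformly from $[\sigma]^K$. Obtain $A$ from $A_0$ by overwriting entry $\pi(i)$ with the character at position $i$, for every ordinary position $i$ of segment $j$ outside the fresh blocks. Since $\pi$ is injective, the distribution is unchanged.

Let $\omega=(x,A_0,\pi,(X_i)_{i\ne j})$, which is independent of $F$. Changing $F$ now leaves the characters of segment $j$ alone and changes the dictionary instead.

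\emph{The stage learns few coordinates of $F$.}
Say that a step \emph{touches} a group of segment $j$ if it reads, outside that segment, a copy of $A[\pi(i)]$ for some ordinary position $i$ of the group. Here the block of $i$ may or may not be fresh.

Condition on $F$ and on all of $\omega$ except $\pi$. We can simulate the stage by revealing $\pi^{-1}(k)$, or the fact that it is undefined, when the stage first reads a copy of $A[k]$ outside the segment. Given what has been revealed, a new index $k$ lies in the image of $\pi$ with probability at most $N/(K-q)\le2N/K$. By Lemma~\ref{lem:tail}, the probability that at least $4h$ groups are touched is at most
\[
\Bigl(\frac{2eqN}{4hK}\Bigr)^{4h}\le(e/8)^{4h}\le2^{-4h}.
\]
Let $\mathcal A$ be the set of pairs $(\omega,F)$ for which the stage covers segment $j$ and touches fewer than $4h$ groups. It remains to bound $\Pr[\mathcal A]$.

\emph{A second string.}
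Obtain $F'$ from $F$ by resampling the coordinates of the untouched groups, independently and uniformly. Given $\omega$, a step that touches a group reads a character that depends only on that group's coordinate. Any other step reads a character that does not depend on $F$. Hence the stage runs identically on $(\omega,F)$ and $(\omega,F')$: it touches the same groups and writes the same $Y$.

For each $\omega$, agreement on the touched groups therefore partitions $[G]^m$ into classes. Given $\omega$ and the class, $F$ and $F'$ are independent and uniform in it. So $(\omega,F')$ has the same distribution as $(\omega,F)$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:fork}
\Pr[\mathcal A]^2\le\Pr\bigl[(\omega,F)\in\mathcal A\text{ and }(\omega,F')\in\mathcal A\bigr].
\end{equation}
We use primes for the string, dictionary, code and lengths that belong to $(\omega,F')$.

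Call a block \emph{critical} if its group is untouched, it is cheap for $s$, and it is fresh in $s'$. Fix $(\omega,F)\in\mathcal A$. The untouched groups contain at least $m/2-4hG=4hG$ cheap blocks. The number of critical blocks is thus a sum of independent indicators, one per untouched group, with mean at least $4h$. By Chernoff's inequality it is less than $2h$ with probability at most $e^{-h/2}$.

\emph{Each critical block causes an unlikely event.}
Suppose both pairs are in $\mathcal A$, and let $p+1,\dots,p+B$ be a critical block. There are three cases.
\begin{enumerate}
\item[(a)] Suppose $\beta'_{p+D+1}\le\beta_p$. Let $z$ be $\enc(s[1..p])$ with its first $o$ bits replaced by the first $o$ bits of $\enc'(s'[1..p])$. After their first $o$ bits, both $z$ and $\enc'(s'[1..p+D+1])$ are prefixes of $Y$. The latter string is no longer than $z$, so it is a prefix of $z$. By monotonicity and the delay condition, character $p+1$ of $\dec'(z)$ equals the character at the marker $p+1$.

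\item[(b)] Suppose $\beta_{p+B}\le\beta'_{p+B-D-1}$, and put $i=p+B-D$. Let $z$ be $\enc'(s'[1..i-1])$ with its first $o$ bits replaced by the first $o$ bits of $\enc(s[1..i-1])$. In the same way, character $i$ of $\dec(z)$ equals the character at the marker $i$.

\item[(c)] Otherwise, since the block is cheap for $s$,
\begin{equation}\label{eq:short}
\beta'_{p+B-D-1}-\beta'_{p+D+1}<B(L-1).
\end{equation}
\end{enumerate}
For any triple $(\omega,F,F')$, the constructions in (a) and (b) define a \emph{guess} for each of the $2m$ markers in the blocks selected by $F'$. When a construction is undefined, we guess the character $1$. A guess depends only on the two codes and on the characters of $s$ and $s'$ before its marker.

Call a fresh block of $s'$ \emph{short} if \eqref{eq:short} holds and $\dec'(\enc'(s'[1..p+B-D-1]))$ begins with $s'[1..p+B-2D-1]$. The block in case (c) is short. So if both pairs are in $\mathcal A$ and there are at least $2h$ critical blocks, then segment $j$ has at least $h$ short blocks or at least $h$ correct guesses.

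\emph{Short blocks are rare.}
Condition on $A'$, $\pi$, $F'$ and $(X_i)_{i\ne j}$. This fixes the primed code and leaves the characters in the fresh blocks of segment $j$ of $s'$ independent and uniform. Condition also on $s'[1..p+D+1]$, which determines which earlier blocks are short. If the fresh block starting at $p+1$ is short, then the next $B-3D-2$ characters are determined by a string of fewer than $B(L-1)$ bits. This has probability at most
\[
\frac{2^{B(L-1)+1}}{\sigma^{B-3D-2}}=2\sigma^{3D+2}\,2^{-B}\le\frac1\sigma.
\]
By Lemma~\ref{lem:tail}, the probability of $h$ or more short blocks is at most $(16eG/\sigma)^h\le2^{-h}$.

\emph{Correct guesses are rare.}
Suppose first that $\omega$, $F$ and $F'$ are drawn independently. Condition on everything except the characters at the markers of segment $j$. These characters enter neither dictionary, so they affect neither code and no other position. Revealing them from left to right, we see that each guess is correct with conditional probability $1/\sigma$. By Lemma~\ref{lem:tail}, the probability of $h$ or more correct guesses is at most $(32eG/\sigma)^h$.

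In our experiment, a triple with fewer than $4h$ touched groups is at most $G^{4h}$ times as likely as under independent sampling. Such triples with $h$ or more correct guesses therefore have total probability at most $(32eG^5/\sigma)^h\le2^{-h}$.

Altogether, \eqref{eq:fork} gives $\Pr[\mathcal A]^2\le e^{-h/2}+2\cdot2^{-h}\le3e^{-h/2}$. The stage covers the segment with probability at most $2^{-4h}+\sqrt3\,e^{-h/4}\le3e^{-h/4}$.
\end{proof}

\section{Analysis}\label{sec:analysis}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
Let $\lambda\ge1$, $r\ge0$ and $\kappa=(\sigma/2^r)^{1/\lambda}$. Let $g,D\ge0$ be integers, and let $n\ge\kappa\log\sigma+g\kappa^2$. Consider a randomized encoder with time $T\ge n$, space $S\ge\log n$ and families of at most $2^g$ codes. Suppose that, for every $s\in[\sigma]^n$, with probability at least $1/2$ it encodes $s$ with delay $D$ in at most $\lambda nH(s)+rn$ bits. Then
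\[
TS=\Omega\!\left(\frac{n\kappa}{(D+1)^2\log^7\sigma}\right),
\]
where the implied constant is absolute.
\end{theorem}

The theorem rests on the following lemma, which says that saving even three bits per character on the hard strings is expensive.

\begin{lemma}\label{lem:average}
Under the assumptions of Section~\ref{sec:hard}, let $n\ge2048gK^2$. Consider a deterministic encoder with time $T$, space $S$ and a family of at most $2^g$ codes. If, with probability at least $1/4$, it encodes the random string $s$ with delay $D$ in at most $n(L-3)$ bits, then $TS=\Omega\bigl(nK/((D+1)^2L^7)\bigr)$.
\end{lemma}

\begin{proof}
We show that $T>qM/(4G)$. This suffices, because $q\ge K/(128G^2B)$ and $M\ge n/(2N)=n/(32hG^2B)$. Suppose to the contrary that $T\le qM/(4G)$. Let $Z$ be the first code in the family that witnesses success on $s$, or simply the first code if the encoder fails.

Consider a string on which the encoder succeeds. Since $MN\ge n-N\ge n(1-1/L)$, the output has at most $MN(L-2)$ bits. Hence at least a $1/(L-1)\ge1/G$ fraction of the blocks are cheap, which is $m$ per segment on average. A segment has $mG$ blocks, so at least $M/(2G)$ segments are cheap.

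Cut the computation after every $q$ steps. There are at most $M/(4G)$ cuts. The output length at a cut lies strictly between $\beta_{i_0}$ and $\beta_{i_1}$ for at most one segment $i_0+1,\dots,i_1$. Each remaining cheap segment has all its bits written within one piece of the computation. It is covered by the stage consisting of the node and the output length at the start of that piece. Therefore, for random $s$ and uniform $j\in[M]$,
\begin{equation}\label{eq:covered}
\Pr[\text{some stage covers segment $j$ under $Z$}]\ge\frac1{16G}.
\end{equation}

Lemma~\ref{lem:stage} does not yet apply, because $Z$ may depend on $X_j$. Let $u=\max\{1,(64G)^2g\}$. From $N\le K$ and $B\ge4G$ we get $Nq\le K^2/(256G^3)$. If $g\ge1$, then
\[
\frac Mq\ge\frac n{2Nq}\ge(64G)^3g=64Gu.
\]
In particular, $u\le M$ in all cases. Choose a uniform $u$-element set $J\subseteq[M]$, independently of $s$, and a uniform $j\in J$. Call the segments $i\in J$ with $i>j$ \emph{hidden}. Let $W_j$ consist of $A$ and all $X_i$ such that $i$ is neither $j$ nor hidden.

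For a code $C$, let $\mathcal E(C)$ be the event that some stage covers segment $j$ under $C$ without reading from a hidden segment. Given $J$ and $j$, this event is determined by $(W_j,X_j,C)$.

Given $s$ and $j$, a fixed covering stage reads from at most $q$ segments. The probability that one of them is hidden is at most $q(u-1)/(M-1)$. This is $0$ if $g=0$, and at most $qu/M\le1/(64G)$ otherwise. So \eqref{eq:covered} gives $\Pr[\mathcal E(Z)]\ge3/(64G)$.

Given $J$ and $j$, use new random bits to draw a code $\tilde Z$ from the conditional distribution of $Z$ given $W_j$. For each $J$, the chain rule for mutual information gives
\[
\sum_{j\in J}I(Z;X_j\mid W_j)\le g.
\]
By Pinsker's inequality, the total variation distance between $(W_j,X_j,Z)$ and $(W_j,X_j,\tilde Z)$ is at most $\sqrt{I(Z;X_j\mid W_j)}$. Its average over $j\in J$ is at most $\sqrt{g/u}\le1/(64G)$. Hence
\[
\Pr[\mathcal E(\tilde Z)]\ge\frac1{32G}.
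\]

On the other hand, once $J$, $j$ and the new random bits are fixed, $\tilde Z$ is a function of $A$ and $(X_i)_{i\ne j}$. There are at most $2^S(nL+1)\le2^{3S+1}$ stages, so Lemma~\ref{lem:stage} gives
\[
\Pr[\mathcal E(\tilde Z)]\le2^{3S+1}\cdot3e^{-5S}\le6\cdot2^{-4S}\le6/n^4.
\]
Since $n\ge N\ge64G$, the two bounds contradict each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For bounded $\sigma$ the claim follows from $T\ge n$, so let $\sigma$ be large. Put $K=\lfloor\kappa/64\rfloor$. If $N>K$, then $\kappa<64N=O(S(D+1)L^3)$, and the claim again follows from $T\ge n$.

Otherwise $N\le K\le n/L$ and $n\ge2048gK^2$. By \eqref{eq:entropy}, every hard string satisfies
\[
\lambda H(s)+r\le\lambda(\log\kappa-3)+r=L-3\lambda\le L-3.
\]
By averaging, we can fix the encoder's random bits so that it succeeds on the random string with probability at least $1/2$. Lemma~\ref{lem:average} completes the proof.
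\end{proof}

For example, static Huffman coding has $D=0$ and $g=O(\sigma\log\sigma)$. Once $n$ exceeds a constant times $\sigma^3\log\sigma$, we may take $\lambda=1$ and $r=2$. Every implementation in our model then has $TS=\Omega(n\sigma/\log^7\sigma)$, however it breaks ties and assigns codewords.

The same difficulty arises for small alphabets when contexts are used. The $k$th-order empirical entropy of a binary string $y$ is defined by $|y|H_k(y)=\sum_c|y_c|H(y_c)$. Here $c$ ranges over the $k$-bit strings, and $y_c$ consists of the bits that follow occurrences of $c$.

\begin{corollary}\label{cor:order}
Let $\lambda\ge1$ be a constant, $k\ge1$ and $n\ge k2^k$. Consider a randomized encoder with $g=0$, time $T\ge n$ and space $S\ge\log n$. Suppose that, for every binary string $y$ of length $n$, with probability at least $1/2$ it encodes $y$ with delay $D$ in at most $\lambda nH_k(y)+n/2$ bits. Then $TS=\Omega\bigl(n2^k/((D+1)^2k^9)\bigr)$.
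\end{corollary}

\begin{proof}
Let $\eta$ be the binary entropy function, and choose an integer $\gamma\ge40$ with $\lambda\eta(20/\gamma)\le1/4$. Put $L=\gamma k$, $\sigma=2^L$, $K=\lfloor2^k/(\gamma L)\rfloor$ and $n'=\lfloor n/L\rfloor$, so $K\le n'/L$. As above, the claim follows from $T\ge n$ unless $k$ is large and $N\le K$. Draw a hard string $s$ of length $n'$. Form $y$ by writing each character in $L$ bits and appending fewer than $L$ zeros.

Predict each bit of $y$ from the preceding $k$ bits as follows. Find their first occurrence inside a dictionary entry at which they are followed by another bit, and predict that bit. If there is no such occurrence, predict $0$. An error can occur only in the padding, in a character that is not a copy, in the first $k$ bits of a character, or after $k$ bits that occur at two places in the dictionary.

The $k$-bit substrings at two distinct places of the dictionary agree with probability $2^{-k}$, even if they overlap. The expected fraction of errors is therefore at most
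\[
L/n+2/L+k/L+KL2^{-k}\le5/\gamma.
\]
With probability at least $3/4$ the fraction is at most $20/\gamma$, and then $H_k(y)\le\eta(20/\gamma)$ by concavity. So with probability at least $3/8$ the encoder succeeds and writes at most $3n/4\le n'(L-3)$ bits. An encoder and a code for $y$ give an encoder and a code for $s$ with no more time, space or delay. Fix the random bits and apply Lemma~\ref{lem:average}.
\end{proof}

\section{Relaxing the model}\label{sec:relax}

We now show that Theorem~\ref{thm:lower} needs both the write-only output and some dependence on the delay. Both algorithms are randomized and estimate frequencies by sampling.

Draw $\sigma$ positions of a string independently and uniformly. Let $f(a)$ count the sampled occurrences of $a$, and put $p(a)=(f(a)+1)/(2\sigma)$. If $a$ has relative frequency $x>0$, then $f(a)$ is binomial and $\mathbb E[1/(f(a)+1)]\le1/(\sigma x)$. Hence
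\begin{equation}\label{eq:sample}
\log\frac1{p(a)}\le\log\frac1x+\xi,
\qquad\text{where }\xi=\frac x{p(a)}\ge0\text{ and }\mathbb E\xi\le2.
\end{equation}
By Markov's inequality, a sum of at most $n$ such terms $\xi$ exceeds $16n$ with probability at most $1/8$.

\begin{proposition}\label{prop:output}
Let $n\ge\sigma^2\log^3\sigma$. A randomized RAM that can reread both its input and its append-only output can compute an adaptive prefix code with $O(\log n)$ bits of memory, in $O(n\log\sigma)$ time and without lookahead. The encoding is always decodable, and with probability at least $3/4$ it has $nH(s)+O(n)$ bits.
\end{proposition}

\begin{proof}
Let $P=\sigma\lceil\log\sigma\rceil(\lceil\log\sigma\rceil+1)$. After every $P$ characters, sample $\sigma$ characters from the prefix read so far and append them to the output. Then merge-sort them bottom-up, appending the result of each round. This writes $P$ bits, which we regard as a common prefix of all the codewords for the next character.

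Encode each character by applying Lemma~\ref{lem:gm} to the distribution $p$ of the latest sample, or to the uniform distribution before the first sample. Two binary searches in the sorted sample give the codeword.

Apart from 2 bits each, the first $P$ occurrences of a character cost at most $\log(2\sigma)$ bits each, and $\sigma P\log(2\sigma)=O(n)$. For $j>P$, the $j$th occurrence has $x\ge(j-P)/n$ in \eqref{eq:sample}. The terms $\log(1/x)$ therefore add up to at most
\[
\sum_a\sum_{j=1}^{f_a}\log\frac nj\le nH(s)+n\log e.
\]
The samples and their sorting take at most $n$ bits, and the terms $\xi$ were bounded above.
\end{proof}

The second algorithm uses the random binning of Slepian and Wolf~\cite{SW73}, which lets the encoder compress knowing only an average codeword length. We make no claim about the decoder's running time.

\begin{proposition}\label{prop:delay}
Let $n\ge\sigma\log\sigma$. There is a randomized RAM with read-only input and write-only output that uses $O(\log^4n)$ bits of memory and $n\log^{O(1)}n$ time. With probability at least $3/4$, it writes $nH(s)+O(n)$ bits from which a fixed decoder recovers $s$.
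\end{proposition}

\begin{proof}
We may assume that $n$ is large. Let $t=\lceil c_1\log^3n\rceil$ for a large constant $c_1$, and let $n'=t\lfloor n/t\rfloor$. Write the last $n-n'$ characters unchanged. Store the characters at $t$ independent uniform test positions in $[n']$. Then write a sample of $\sigma$ characters of $s$, counting how often each test character appears in it.

Define the cost of $a$ as $\lceil\log(1/p(a))\rceil$, and let $\mu$ be the mean cost in $s[1..n']$. The encoder knows the total cost $V$ of the test characters. By \eqref{eq:sample}, $n'\mu\le nH(s)+17n$ with probability at least $7/8$.

View $s[1..n']$ as $t$ rows of equal length, and rotate each row by an independent uniform offset. Each column then has independent entries and expected cost $t\mu$. By Hoeffding's inequality, with probability $1-o(1)$, both $V$ and the cost of every column are within $t$ of $t\mu$. In that case every column has cost at most $V+2t$. By Kraft's inequality, at most $2^{V+2t}$ strings of length $t$ have this property.

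Choose a random binary Toeplitz matrix with $V+3t$ rows, and use it to hash the binary representation of each column. Write $n$, $V$, the offsets, the $O(t\log\sigma)$ bits defining the matrix, and the hash values. For each column, the decoder looks for a string of cost at most $V+2t$ with the given hash value. Two distinct strings collide with probability $2^{-V-3t}$, so it errs on some column with probability at most $n2^{-t}$. The hash values take at most $n'(\mu+4)$ bits, and everything else takes $O(\sigma\log\sigma+\log^4n)=O(n)$ bits.
\end{proof}

\section{Summary}

We have shown that, with read-only input and write-only output, adaptive prefix coding of long strings in $\lambda nH(s)+O(n)$ bits requires a time--space product of $n\sigma^{1/\lambda}$, up to polylogarithmic factors. An encoder with lookahead attains this product. We do not know whether lookahead can be avoided. Without it, the encoder must search an unsorted window using a small index, which resembles inverting a function with preprocessing~\cite{Hel80}. The exact dependence on the delay also remains open, as does the trade-off for deterministic encoders with unrestricted delay.

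\end{document}
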